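# Inverse problems with non-commuting operators: reduction to a sequence space model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the white noise model $Y=Af+\varepsilon\xi$, where $A$ is bounded and injective but possibly non-compact. The a priori information on $f$ is given by a Hilbert scale whose generator $L$ need not commute with $A^*A$. We assume that $AL^{-1}$ is compact and that the imaginary powers of $A^*A$ preserve the scale. We prove that the problem is a sequence space model, in an orthonormal basis and with asymptotically exact constants, if and only if the imaginary powers of $A^*A$ and $L$ commute modulo compact operators. Over the complex field and without this commutation, it is still a sequence space model up to constants, in a Riesz basis, on any bounded range of smoothness. As examples, adaptive estimators attaining the exact minimax constant are obtained for a class of mildly ill-posed convolutions on $\mathbb R^d$, over weighted Sobolev balls, and for elliptic pseudodifferential operators on closed manifolds.

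*MSC:* 62G05; 62G20; 47A52

*Keywords:* Inverse problems; Almost commuting operators; Oracle inequalities; Exact minimax constant

## 1. Introduction

In many sciences an unknown function $f$ can be seen only through a linear device $A$ and in the presence of noise. The statistical model is

$$Y=Af+\varepsilon\xi ,$$

where $f$ belongs to a Hilbert space $H$, $\xi$ is a Gaussian white noise and $\varepsilon$ is the noise level. When $A$ has no bounded inverse the problem is ill-posed, and some a priori information on $f$ is required.

The most precise results of the theory concern the sequence space model $y_k=b_k\theta_k+\varepsilon\xi_k$. They include exact minimax constants (Pinsker, 1980), oracle inequalities (Cavalier et al., 2002) and sharp adaptation (Cavalier and Tsybakov, 2002). One reaches this model by the Singular Value Decomposition (SVD), provided that $A$ is compact and that smoothness is measured in the singular basis. Cavalier (2006) asked whether compactness matters, and proposed to extend the theory to general operators by the Spectral Theorem.

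The Spectral Theorem does not achieve this by itself. If $B=(A^*A)^{1/2}$ has no eigenvalue, no non-zero function of $B$ is compact. A spectral filter then does not map white noise into $H$, so the variance formula of the discrete case does not carry over. Classes defined by $B$ alone are not compact either. A second operator $L$ has to describe what else is known about $f$, for instance its decay at infinity, and it cannot commute with $B$. The same difficulty arises for compact operators whose singular functions are unrelated to Sobolev smoothness. The question is therefore: *when is a non-commuting pair $(A,L)$ a sequence space model?*

Non-commutation is commonly regarded as ruling out such a reduction (see Spokoiny, 2019, Section 4.7.2). Rates of convergence are then obtained from link conditions such as $\|Af\|\asymp\|L^{-\beta}f\|$ (Natterer, 1984; Mair and Ruymgaart, 1996; Mathé, 2019). If $AL^{-1}$ is compact, this condition forces $A$ to be compact. The Wavelet-Vaguelette Decomposition (Donoho, 1995) and diagonal frame decompositions (Ebner et al., 2023) are substitutes for the SVD, but they are built for particular operators or assumed to exist.

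We answer the question under two qualitative assumptions: $AL^{-1}$ is compact, and $B^{it}$ preserves the domains of the powers of $L$.

- Theorem 1 shows that one orthonormal basis diagonalizes all the norms $\|B^sf\|$ and $\|L^sf\|$, with constants tending to one, if and only if the commutators $[B^{it},L^{is}]$ are compact.
- Theorem 2 shows that, for complex $H$ and $s$ in any given bounded interval, a Riesz basis diagonalizes these norms up to constants. No condition on the commutators is needed.

The proofs rest on the theorem of Lin (1997) on almost commuting matrices and, for Theorem 2, on the Oka principle of Bost (1990). For bounded operators, diagonalization modulo compact operators goes back to Brown et al. (1973). Its connection with Lin's theorem is due to Friis and Rørdam (2001). Our cell-by-cell construction is close in spirit to the removal of pieces of the spectrum in Kachkovskiy and Safarov (2016). Lin's theorem has been used to build localized bases in solid state physics (Hastings and Loring, 2010; Bols, 2026). These results do not give what statistics needs, namely relative errors for quadratic forms whose spectra reach $0$ and $\infty$. Our bases are not explicit, and we do not discuss their computation.

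Section 2 gives the model. Section 3 diagonalizes two almost commuting unitary groups, and Section 4 deduces the two theorems. Section 5 derives an oracle inequality and the exact minimax constant. Section 6 treats convolution on $\mathbb R^d$ and elliptic operators.

## 2. Model

Let $H$ and $G$ be separable Hilbert spaces, real or complex, with $\dim H=\infty$. In the real case, complex powers act on the complexification. Let $A:H\to G$ be known, bounded and injective, and put $B=(A^*A)^{1/2}$, so that $\|Bf\|=\|Af\|$. We observe

$$Y=Af+\varepsilon\xi, \tag{1}$$

where $\xi$ is a standard white noise on $G$, regarded as a real space. Let $L\ge I$ be self-adjoint on $H$. Our assumptions are:

**(A1)** $AL^{-1}$ is compact.

**(A2)** $B^{it}$ maps $\mathrm{Dom}(L^s)$ into itself, for all $t\in\mathbb R$ and $s>0$.

Let $(e_k)$ be a Riesz basis and write $f=\sum\theta_ke_k$. Let $q$ be a quadratic form, equal to $+\infty$ outside its domain, and let $w_k>0$. Consider the inequalities

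$$\sum e^{-\delta_k}w_k^2|\theta_k|^2\le q(f)\le\sum e^{\delta_k}w_k^2|\theta_k|^2\quad\text{for all } f\in H. \tag{2}$$

We write $q(f)\asymp\sum w_k^2|\theta_k|^2$ if (2) holds with bounded $\delta_k\ge0$, and $q(f)\simeq\sum w_k^2|\theta_k|^2$ if it holds with $\delta_k\to0$. The statistical meaning of (2) is classical (see Hansen and Torgersen, 1974).

**Lemma 1.** *Let (2) hold for $q(f)=\|Af\|^2$ and $w_k=b_k$. Put $b_k^\pm=e^{\pm\delta_k/2}b_k$ and consider the models*

$$y_k^\pm=b_k^\pm\theta_k+\varepsilon\xi_k$$

*with independent standard normal $\xi_k$. By randomizations that do not depend on $f$, one can produce $y^-$ from $Y$, and $Y$ from $y^+$.*

**Proof.** If $\|A_1f\|\le\|A_2f\|$ for all $f$, then $A_1=CA_2$ with $\|C\|\le1$. For an independent white noise $\xi'$, the process $C(A_2f+\varepsilon\xi)+\varepsilon(I-CC^*)^{1/2}\xi'$ has mean $A_1f$ and covariance $\varepsilon^2I$. □

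Thus, for any loss and any class, upper bounds for $y^-$ and lower bounds for $y^+$ hold in model (1).

**Lemma 2.** *Let $(e_k)$ be orthonormal and $D=\mathrm{diag}(w_k)$. Suppose that $q$ has domain $\mathrm{Dom}(D)$ and $q(f)=\langle MDf,Df\rangle$, where $M\ge0$ is injective and $M-I$ is compact. Then $q(f)\simeq\sum w_k^2|\theta_k|^2$.*

**Proof.** Write $M-I=\sum_jK_j$, where $K_j$ is self-adjoint and acts on the first $n_j$ coordinates, and $\sum\|K_j\|<\infty$. Then $M$ is at most the diagonal operator with entries $1+\sum_{j:\,n_j\ge k}\|K_j\|$, which tend to 1. By the Fredholm alternative $M$ is invertible. The same bound for $M^{-1}$ gives the lower inequality. □

## 3. Almost commuting groups

We use the following result of Lin (1997). The real case is Theorem 1 of Loring and Sørensen (2016).

**Lin's theorem.** *For every $\eta>0$ there is $\delta>0$ such that, in any finite dimension, two self-adjoint contractions whose commutator has norm less than $\delta$ are within $\eta$ of two commuting self-adjoint matrices. If the given matrices are real, the commuting ones can be taken real.*

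Let $X,Z\ge0$ be self-adjoint on $H$. We treat two settings at once.

**(K)** An operator is *negligible* if it is compact.

**(N)** All objects, including $X$ and $Z$, depend on an integer $n$. "Bounded" means bounded uniformly in $n$. An operator is *negligible* if its norm tends to 0 as $n\to\infty$.

In both settings the negligible operators form a closed ideal, stable under adjoints. Write $S\equiv S'$ if $S-S'$ is negligible. A bounded countable family $(S_c)$ is *null* if $\bigoplus_cS_c$ is negligible, and $S_c\approx S_c'$ means that the difference is null. In (K), a null family consists of compact operators whose norms tend to 0. In (N), it satisfies $\sup_c\|S_c\|\to0$.

Let $N$ be self-adjoint and let $j$ run over $0,1,2,\dots$ We need three facts.

**(F1)** If $F(t)$ is uniformly bounded, strongly continuous and negligible for each $t$, and $p\in L^1(\mathbb R)$, then the family $\int p(t)e^{-2ijt}F(t)\,dt$ is null.

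In (N) this is dominated convergence. In (K), $F$ is weakly measurable with values in the separable space of compact operators. Hence $pF$ is Bochner integrable and the Riemann–Lebesgue lemma applies.

**(F2)** If $K$ is negligible and $\psi\in C_c(\mathbb R)$, then $\psi(N-2j)K$ is null. Indeed $\psi(N-2j)\to0$ strongly.

**(F3)** If $(S_j)$ is null and $S_j$ has range in the spectral subspace $\{|N-2j|\le R\}$, with $R$ fixed, then $(f_j)\mapsto\sum S_jf_j$ is negligible. Indeed these spectral intervals have bounded overlap.

Let $\mathcal S$ be the set of smooth real functions that are constant near $-\infty$ and vanish near $+\infty$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2/3,2/3]$. Define the contraction

$$\Gamma_N:\bigoplus_jH\to H,\qquad \Gamma_N(f_j)=\sum_j\chi(N-2j)f_j .$$

**Lemma 3.** *Let $S$ be bounded, with $[e^{itN},S]\equiv0$ for all $t$. Then:*

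*(a) $[\phi(N-2j),S]\approx0$ for every $\phi\in\mathcal S$;*

*(b) $S\Gamma_N\equiv\Gamma_N(\bigoplus_jS)$.*

**Proof.** Take a Schwartz function $p$ with integral 1 and Fourier transform supported in $[-1,1]$. Put $S'=\int p(t)e^{itN}Se^{-itN}dt$. By (F1), $K=S-S'$ is negligible. Statement (a) holds for $K$ because $\phi(N-2j)\to\phi(-\infty)I$ strongly. Statement (b) holds for $K$ by (F2) and (F3).

The operator $S'$ does not connect spectral intervals of $N$ at distance more than 1. Choose $R$ such that $\phi'$ is supported in $[-R+2,R-2]$, and $\tilde\phi\in C_c^\infty$ equal to $\phi$ on $[-R,R]$. With $\Pi_j=1(|N-2j|\le R)$ we get

$$[\phi(N-2j),S']=\Pi_j[\tilde\phi(N-2j),S']\Pi_j .$$

Writing $\tilde\phi$ as a Fourier integral, we see from (F1) that this family is null. Taking $\phi=\chi$ and using (F3) gives (b) for $S'$. □

**Proposition 1.** *Suppose that $h(X)h'(Z)$ is compact for all continuous $h,h'$ vanishing near $+\infty$, and that $[e^{itX},e^{isZ}]\equiv0$ for all $s,t$. Then there are $X_0,Z_0\ge-2$, diagonal in one orthonormal basis, such that*

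$$e^{itX}\equiv e^{itX_0},\qquad e^{itZ}\equiv e^{itZ_0}\qquad\text{for all } t.$$

*If $H$ is real, the basis is real.*

**Proof.** Let $\mathcal B$ be the $C^*$-algebra of bounded $S$ such that $[e^{itX},S]\equiv[e^{itZ},S]\equiv0$ for all $t$. It contains $e^{itX}$ and $e^{itZ}$, hence all continuous periodic functions of $X$ or of $Z$. Fix a real $g\in C_c^\infty(-2/3,2/3)$ with $\sum_{j\in\mathbb Z}g(x-j)=1$, and put $g^\circ(x)=\sum_{j\in\mathbb Z}g(x-2j)$.

Let $P\in\mathcal B$ be an orthogonal projection, real if $H$ is real. We first diagonalize a part of its range.

*Step 1: one cell.* For $c=(j,l)$ with $j,l\ge0$, put $X_c=X-2j$ and $Z_c=Z-2l$. Consider first the cells with $j\le l$. For $\phi\in\mathcal S$ and real $\psi\in C_c^\infty$ we claim that

$$[\phi(X_c),\psi(Z_c)]\approx0,\qquad[P,\psi(Z_c)\phi(X_c)]\approx0. \tag{3}$$

By Lemma 3(a), $F(t)=\bigoplus_j[\phi(X-2j),e^{itZ}]$ is negligible. The first relation follows from (F1). Next, $[P,\psi(Z_c)]\approx0$ by Lemma 3(a), because each $l$ occurs in finitely many of these cells. Finally $\psi(Z_c)[P,\phi(X_c)]\approx0$, by (F2) applied to $K=\bigoplus_j[P,\phi(X-2j)]$. This proves (3).

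Choose real smooth functions as follows:

- $\kappa$ is non-decreasing, $\kappa(x)=x$ on $[-1,1]$, and $\kappa(x)=\pm2$ for $\pm x\ge3$;
- $\phi_0\in\mathcal S$ equals 1 on $(-\infty,1]$;
- $\psi_0\in C_c^\infty(-2,2)$ has values in $[0,1]$ and equals 1 on $[-1,1]$;
- $\psi_1\in C_c^\infty$ satisfies $\psi_1(z)=z$ on $[-2,2]$.

Define

$$u(x,z)=2+(\kappa(x)-2)\psi_0(z)^2,\qquad v(x,z)=\phi_0(x)^2\psi_1(z).$$

The map $(u,v)$ is the identity on $(-1,1)^2$ and sends no other point into this square. Indeed, $|u|<1$ forces $x<1$ and $|z|<2$, hence $v=z$. Then $|v|<1$ gives $u=\kappa(x)$, so $|x|<1$. Consequently

$$h(u)h'(v)=h(x)h'(z)\qquad\text{for } h,h'\in C_c(-1,1). \tag{4}$$

Put

$$u_c=2+\psi_0(Z_c)(\kappa(X_c)-2)\psi_0(Z_c),\qquad v_c=\phi_0(X_c)\psi_1(Z_c)\phi_0(X_c).$$

The operators $u_c-2$ and $v_c$ are self-adjoint and compact. By (3), the families $\phi(X_c)$ and $\psi(Z_c)$ generate a commutative $C^*$-algebra modulo null families. Evaluating its characters, we deduce from (4) that $h(u_c)h'(v_c)\approx h(X_c)h'(Z_c)$. Also $u_c$, $v_c$ and $P$ commute with each other modulo null families.

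Compress $u_c-2$ and $v_c$ to $PH$, approximate them by finite matrices, and apply Lin's theorem. This gives commuting self-adjoint operators $u_c',v_c'$ on $PH$, with $u_c'-2$ and $v_c'$ of finite rank, such that $u_c'P\approx u_cP$ and $v_c'P\approx v_cP$. By polynomial approximation,

$$h(u_c')h'(v_c')P\approx h(X_c)h'(Z_c)P\qquad\text{for } h,h'\in C_c(-1,1). \tag{5}$$

Let $E_c\le P$ be the joint spectral projection of $(u_c',v_c')$ for the square $[-2/3,2/3]^2$. It has finite rank. By (5) and (3),

$$E_c\approx\chi(X_c)\chi(Z_c)E_c\approx\chi(Z_c)\chi(X_c)E_c.$$

Applying (5) to $h\chi$ and $\chi$, we obtain for every bounded continuous $h$

$$h(X_c)E_c\approx h(u_c')E_c,\qquad h(Z_c)E_c\approx h(v_c')E_c. \tag{6}$$

Put $g_c=g(X_c)g(Z_c)$. By (3) and (5), $Pg_c\approx g(u_c')g(v_c')P$. Therefore

$$Pg_c\approx E_cg_c. \tag{7}$$

For the cells with $j>l$ we exchange the roles of $X$ and $Z$. Then (6) and (7) hold for all cells.

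*Step 2: gluing the cells.* Let $\tilde\Gamma=\bigoplus_l\Gamma_X$ and $\Gamma=\Gamma_Z\tilde\Gamma$, so that $\Gamma(f_c)=\sum_c\chi(Z_c)\chi(X_c)f_c$. For $S\in\mathcal B$,

$$S\Gamma\equiv\Gamma\Big(\bigoplus_cS\Big). \tag{8}$$

To see this, apply Lemma 3(b) to $Z$ and then to $X$. The second application leaves an error $\Gamma_Z(\bigoplus_lK)$ with $K$ negligible. This error is negligible by (F2) and (F3).

Next apply (F1) to $F(t)=e^{itZ}\Gamma_X-\Gamma_X(\bigoplus_je^{itZ})$. For $\psi\in C_c^\infty$ it gives

$$\Big(\bigoplus_l\psi(Z-2l)\Big)\tilde\Gamma\equiv\tilde\Gamma\Big(\bigoplus_c\psi(Z_c)\Big).$$

For $N\ge0$ we have the exact identities $\Gamma_N^*\Gamma_N=\bigoplus_j\chi^2(N-2j)$ and $\Gamma_N(\bigoplus_jg(N-2j))\Gamma_N^*=g^\circ(N)$. The last display and its adjoint then yield

$$\Gamma^*\Gamma\equiv\bigoplus_c\chi^2(X_c)\chi^2(Z_c), \tag{9}$$

$$\Gamma\Big(\bigoplus_cg_c\Big)\Gamma^*\equiv\Gamma_Z\Big(\bigoplus_lg^\circ(X)g(Z-2l)\Big)\Gamma_Z^*\equiv g^\circ(X)g^\circ(Z). \tag{10}$$

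The last step uses Lemma 3(b) with $S=g^\circ(X)$.

Let $W$ be the restriction of $\Gamma$ to $\bigoplus_cE_cH$. On this space, $X'=\bigoplus_c(2j+u_c')$ and $Z'=\bigoplus_c(2l+v_c')$ are diagonal in one orthonormal basis. By (6), (8) and (9),

$$W^*W\equiv I,\qquad PW\equiv W,\qquad e^{itX}W\equiv We^{itX'},\qquad e^{itZ}W\equiv We^{itZ'}.$$

Discard finitely many cells in (K), or finitely many $n$ in (N), so that $\|W^*PW-I\|\le1/2$. Then $V=PW(W^*PW)^{-1/2}$ is an isometry into $PH$, and $V\equiv W$. Hence $V$ satisfies the same intertwining relations, and the projection $P'=P-VV^*$ belongs to $\mathcal B$. By (10), (8) and (7),

$$P'g^\circ(X)g^\circ(Z)\equiv(I-VV^*)\,W\Big(\bigoplus_cE_cg_c\Big)\Gamma^*\equiv0. \tag{11}$$

*Step 3: four passes.* Start from $P=I$. Apply Steps 1 and 2 to the four pairs $(X+a,Z+b)$ with $a,b\in\{0,1\}$, replacing $P$ by $P'$ after each pass. Since $g^\circ(x)+g^\circ(x+1)=1$, relation (11) shows that the remaining projection is negligible. It has finite rank in (K), and vanishes for large $n$ in (N).

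The four isometries have orthogonal ranges. Define $X_0$ and $Z_0$ on these ranges by transporting $X'-a$ and $Z'-b$, and as 0 on the remainder. They have the required properties. If $H$ is real, all the projections and isometries constructed are real. □

## 4. Reduction to a sequence space model

Multiplying $A$ by a constant affects neither the assumptions nor the conclusions of this section. So let $\|A\|\le1$, and put

$$X=-\log B\ge0,\qquad Z=\log L\ge0.$$

By (A1), $e^{-X}e^{-Z}$ is compact. This gives the first hypothesis of Proposition 1, for $(X,Z)$ and for each pair $(X/n,Z/n)$.

Let $N,N'$ be self-adjoint. Call a bounded operator $S$ *$(N,N')$-smooth* if

$$S(s)=e^{sN}Se^{-sN'}$$

is bounded for every real $s$, as a form on vectors with compact spectral support. By the three lines theorem, $S(\zeta)$ is then entire in norm and bounded on vertical strips. Moreover $e^{sN}Sf=S(s)e^{sN'}f$ for $f\in\mathrm{Dom}(e^{sN'})$. Products and adjoints of smooth operators are smooth.

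**Lemma 4.** *Assume (A2).*

*(a) For every real $s$, $\|L^se^{itX}L^{-s}\|\le C_se^{C_s|t|}$.*

*(b) The commutators $[B^{it},L^{is}]$ are all compact if and only if $[L^2,B^{it}]L^{-2}$ is compact for all $t$.*

*(c) Let $X_0,Z_0$ be self-adjoint and diagonal in one orthonormal basis, and let $p$ be a centred normal density. Then*

$$T=\iint e^{itX}e^{isZ}e^{-isZ_0}e^{-itX_0}p(s)p(t)\,ds\,dt \tag{12}$$

*is both $(X,X_0)$-smooth and $(Z,Z_0)$-smooth. It is real if the four operators are real.*

**Proof.** (a) The norm is finite by the closed graph theorem for $s>0$, and by duality for $s<0$. As a function of $t$ it is lower semicontinuous and submultiplicative. By Baire's theorem it is bounded on some interval, and so it grows at most exponentially.

(b) Consider the entire function $F(\zeta)=L^\zeta B^{it}L^{-\zeta}$ modulo compact operators. The first condition says that it is constant on the imaginary axis, which means that it is constant. The second condition says that $F(2)=F(0)$. Conjugating by $L^{is}$ then shows that $F$ has period 2. It is therefore bounded, and constant by Liouville's theorem.

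(c) For any bounded $S$, the average $\int e^{itN}Se^{-itN'}p(t)\,dt$ is $(N,N')$-smooth. Indeed, by a shift of contour, inserting the weights $e^{sN}$ and $e^{-sN'}$ replaces $p(t)$ by $p(t+is)$. Thus $T_1=\int e^{isZ}e^{-isZ_0}p(s)\,ds$ is $(Z,Z_0)$-smooth, and $T=\int e^{itX}T_1e^{-itX_0}p(t)\,dt$ is $(X,X_0)$-smooth. Since $X_0$ and $Z_0$ commute,

$$e^{sZ}Te^{-sZ_0}=\int(L^se^{itX}L^{-s})\,T_1(s)\,e^{-itX_0}p(t)\,dt ,$$

which is bounded by (a). Finally $T$ is real because $p$ is even. □

**Lemma 5.** *Let $N,N'$ be bounded below. Let $S$ be $(N,N')$-smooth, with $S(s)-I$ compact for all real $s$. Then $\dim\ker S(s)$ does not depend on $s$. Moreover $\ker S\subset\mathrm{Dom}(e^{sN'})$ and $\ker S^*\subset\mathrm{Dom}(e^{sN})$ for all $s$.*

**Proof.** For $s>s'$ we have $e^{-(s-s')N}S(s)=S(s')e^{-(s-s')N'}$. Hence $e^{-(s-s')N'}$ injects $\ker S(s)$ into $\ker S(s')$, and $e^{-(s-s')N}$ injects $\ker S(s')^*$ into $\ker S(s)^*$. Both operators $S(s)$ and $S(s')$ have index 0. So the four dimensions are equal and both injections are onto. Taking $s'=0$ gives the inclusions. □

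**Theorem 1.** *Let $H$ be real or complex, and assume (A1) and (A2). The following statements are equivalent.*

*(i) $[B^{it},L^{is}]$ is compact for all real $s,t$.*

*(ii) There are an orthonormal basis and positive numbers $a_k,b_k$ such that*

$$\|Af\|^2\simeq\sum b_k^2|\theta_k|^2,\qquad\|Lf\|^2\simeq\sum a_k^2|\theta_k|^2.$$

*(iii) There are an orthonormal basis and positive numbers $a_k,b_k$ such that, for every real $s$,*

$$\|B^sf\|^2\simeq\sum b_k^{2s}|\theta_k|^2,\qquad\|L^sf\|^2\simeq\sum a_k^{2s}|\theta_k|^2. \tag{13}$$

**Proof.** Clearly (iii) implies (ii).

Assume (ii). Put $Z_0=\mathrm{diag}(\log a_k)$ and $\Delta=\mathrm{diag}(\delta_k/2)$. Operator monotonicity of the logarithm gives $Z_0-\Delta\le Z\le Z_0+\Delta$ as forms. Since $\Delta$ is compact, so is $Z-Z_0$. By Duhamel's formula $e^{isZ}-e^{isZ_0}$ is compact. The same argument applies to $X$, and diagonal operators commute. This proves (i).

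Assume (i). Take $X_0,Z_0$ from Proposition 1 in setting (K), and define $T$ by (12). Then $T-I$ is compact. For each of the pairs $(X,X_0)$ and $(Z,Z_0)$, the entire function $T(\zeta)-I$ is compact on the imaginary axis, hence everywhere.

We first make $T$ invertible. By Lemma 5, applied to both pairs, any isomorphism from $\ker T$ onto $\ker T^*$, extended by 0, is a finite rank operator that is smooth for both pairs. Add such an operator to $T$, choosing it real if $H$ is real. The new $T$ is invertible and keeps the other properties.

We next make it unitary. The operator $M=T^*T$ is $(X_0,X_0)$-smooth and $(Z_0,Z_0)$-smooth, and in both cases $M(s)-I$ is compact. Let $\zeta$ lie outside the spectrum of $M$, so that $\zeta\ne1$. Lemma 5, applied to $(M-\zeta)/(1-\zeta)$, shows that $M(s)-\zeta$ is invertible. Thus the spectrum of $M(s)$ lies in that of $M$, a compact subset of $(0,\infty)$. The Cauchy integral for $M^{-1/2}$ now shows that it is smooth, with $M^{-1/2}(s)=M(s)^{-1/2}$. This is a compact perturbation of $I$.

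Hence $V=TM^{-1/2}$ is unitary, real if $H$ is real, and smooth for both pairs, with $V(s)-I$ compact. Since $V^*$ is smooth too, $V(s)$ is invertible and $V$ maps $\mathrm{Dom}(e^{sX_0})$ onto $\mathrm{Dom}(e^{sX})$. On this domain,

$$\|e^{sX}Vf\|^2=\langle V(s)^*V(s)e^{sX_0}f,\,e^{sX_0}f\rangle ,$$

and likewise for $Z$. Take the image under $V$ of the basis of Proposition 1. Let $b_k$ and $a_k$ be the eigenvalues of $e^{-X_0}$ and $e^{Z_0}$. Lemma 2 gives (13). □

**Remark.** Under (i), Lemma 1 places model (1) between two sequence space models with $b_k^+/b_k^-\to1$. The comparison is exact for all $f$ and all $\varepsilon$. The loss $\|\hat f-f\|$ is preserved, and each ball of either scale lies between two ellipsoids with asymptotically equal axes.

Without (i), Fredholm theory is no longer available. We replace it by Theorem 1.1.1 of Bost (1990); see also Gomez Aparicio et al. (2019, Section 6.4).

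**Bost's theorem.** *Let $\mathbb R^2$ act on a unital complex Banach algebra $\mathcal A$ by isometric automorphisms, with norm continuous orbits. Let $F\subset\mathbb R^2$ be a compact convex neighbourhood of 0. Let $\mathcal A(F)$ be the Banach algebra of elements whose orbit extends continuously to $\mathbb R^2+iF$ and holomorphically to its interior. Then the inclusion $\mathcal A(F)\to\mathcal A$ is a homotopy equivalence between the spaces of idempotents.*

In particular, two idempotents of $\mathcal A(F)$ that are joined by a path of idempotents in $\mathcal A$ are joined by such a path in $\mathcal A(F)$. They are therefore similar in $\mathcal A(F)$.

**Theorem 2.** *Let $H$ be complex, and assume (A1) and (A2). For every $m\ge1$ there are a Riesz basis and positive numbers $a_k,b_k$ such that, for $|s|\le m$,*

$$\|B^sf\|^2\asymp\sum b_k^{2s}|\theta_k|^2,\qquad\|L^sf\|^2\asymp\sum a_k^{2s}|\theta_k|^2.$$

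**Proof.** By Lemma 4(a), $L^\zeta e^{itX}L^{-\zeta}$ is uniformly bounded for $|t|\le1$ and $|\mathrm{Re}\,\zeta|\le1$. Cauchy's estimate gives $\|[e^{itX},e^{isZ}]\|\le C|s|$ for $|t|\le1$. So Proposition 1 applies to $(X/n,Z/n)$ in setting (N). Multiply the resulting diagonal operators by $n$ and call them $X_0,Z_0$. Define $T$ by (12), with $p$ of standard deviation $1/n$. By dominated convergence $\|T-I\|\to0$. Fix $n$ such that $T$ is invertible.

Define an isometry $J:H\to L^2(\mathbb R;H)$ by

$$(Jf)(x)=\pi^{-1/4}e^{-(X-x)^2/2}f .$$

If $\tau_s$ denotes translation by $s$ in the variable $x$, completing the square gives

$$e^{sx}Je^{-sX}=e^{s^2/2}\tau_sJ. \tag{14}$$

By Plancherel's formula in $x$ and Lemma 4(a),

$$\|L^sJf\|^2=\pi^{-1/2}\int e^{-t^2}\|L^se^{itX}f\|^2dt\le C_s'\|L^sf\|^2.$$

Thus $J$ is $(x,X)$-smooth and $(Z,Z)$-smooth.

On $L^2(\mathbb R;H)\oplus H$, the operators $\hat X=x\oplus X_0$ and $\hat Z=Z\oplus Z_0$ commute. Let $\mathbb R^2$ act by conjugation with $e^{i(t\hat X+t'\hat Z)}$. Let $\mathcal A$ be the $C^*$-algebra of operators with norm continuous orbit, and let $F=[-m-1,m+1]^2$. Consider the projections

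$$\Pi_0=0\oplus I,\qquad\Pi_1=JJ^*\oplus0.$$

The first is invariant. By (14), $e^{sx}JJ^*e^{-sx}=e^{s^2}\tau_sJJ^*\tau_s$, and translations commute with $Z$. Hence $e^{s\hat X+s'\hat Z}\Pi_1e^{-s\hat X-s'\hat Z}$ is bounded, locally uniformly in $(s,s')$. The orbit of $\Pi_1$ is therefore entire, and both projections belong to $\mathcal A(F)$.

Regard $JT$ as an operator from the second summand to the first. It is smooth for $\hat X$ and for $\hat Z$, so it lies in $\mathcal A$. So does $V=JT(T^*T)^{-1/2}$, which satisfies $V^*V=\Pi_0$ and $VV^*=\Pi_1$. Put $V_\vartheta=\cos\vartheta\,\Pi_0+\sin\vartheta\,V$. The projections $V_\vartheta V_\vartheta^*$, $0\le\vartheta\le\pi/2$, join $\Pi_0$ to $\Pi_1$ in $\mathcal A$.

By Bost's theorem, $\Pi_1=M\Pi_0M^{-1}$ with $M,M^{-1}\in\mathcal A(F)$. By analytic continuation, $M$ and $M^{-1}$ remain bounded after conjugation by $e^{s\hat X}$ or $e^{s\hat Z}$, for $|s|\le m$. Let $\iota$ be the inclusion of the second summand. Then $S=J^*M\iota$ is invertible on $H$, with inverse $\iota^*M^{-1}J$. For $|s|\le m$ the four operators

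$$e^{sX}Se^{-sX_0},\qquad e^{sX_0}S^{-1}e^{-sX},\qquad e^{sZ}Se^{-sZ_0},\qquad e^{sZ_0}S^{-1}e^{-sZ}$$

are bounded. The image under $S$ of the common eigenbasis of $X_0$ and $Z_0$ is the required Riesz basis. □

**Remark.** We have not proved Theorem 2 with a real basis, or with one basis for all $m$. This does not affect minimax rates for the squared norm over balls of the two scales. Indeed, the complexification of a real problem consists of two independent copies of it, and the two minimax risks differ by a factor of at most 2.

## 5. Oracle inequality and exact minimax constant

In this section $H$ is real, and (A1), (A2) and (i) hold. The arguments are those of Pinsker (1980) and Cavalier et al. (2002). We give them because the $b_k$ need not be monotone or tend to 0.

Fix a basis satisfying (13). Replacing $b_k$ by $b_k^-$ does not affect (13), so by Lemma 1 we may use the data

$$z_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad\sigma_k=1/b_k.$$

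Averaging an estimator over the auxiliary noise removes the randomization without increasing its risk.

A *filter* is a finitely supported sequence $\lambda$ with values in $[0,1]$. The estimator $\hat f_\lambda=\sum\lambda_kz_ke_k$ has risk

$$R_\lambda=\sum(1-\lambda_k)^2\theta_k^2+v_\lambda,\qquad v_\lambda=\varepsilon^2\sum\sigma_k^2\lambda_k^2.$$

Put $\ell=\log(1/\varepsilon)$ and $h_\lambda=\varepsilon^2(\sum_{\lambda_k\ne0}\sigma_k^4)^{1/2}$. Call $\lambda$ *admissible* if $\ell^8h_\lambda\le v_\lambda\le1$. Given a finite family $\Lambda$, let $\lambda^*$ minimize over $\Lambda$ the unbiased estimator of $R_\lambda-\|f\|^2$,

$$U_\lambda=\sum(\lambda_k^2-2\lambda_k)z_k^2+2\varepsilon^2\sum\sigma_k^2\lambda_k ,$$

and put $f^*=\hat f_{\lambda^*}$.

**Lemma 6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\Lambda$ consists of at most $e^{\ell^2}$ admissible filters, then for every $f\in H$,*

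$$\mathbf E\|f^*-f\|^2\le(1+4/\ell)\min_{\lambda\in\Lambda}R_\lambda+\varepsilon^2(1+\|f\|^2).$$

**Proof.** Let $\mu$ minimize $R_\lambda$. The coefficient of $z_k^2$ in $U_\lambda-U_\mu$ is $d_k=(1-\lambda_k)^2-(1-\mu_k)^2$. It vanishes outside the two supports, and $d_k^2\le\min\{1,(1-\lambda_k)^2+(1-\mu_k)^2\}$. Hence

$$\mathrm{Var}(U_\lambda-U_\mu)=\sum d_k^2(4\varepsilon^2\sigma_k^2\theta_k^2+2\varepsilon^4\sigma_k^4)\le6\ell^{-8}(R_\lambda+R_\mu)^2.$$

In the same way, $\mathrm{Var}\,\|\hat f_\lambda-f\|^2\le6\ell^{-8}R_\lambda^2$.

A Gaussian polynomial of degree 2 deviates from its mean by more than $u$ standard deviations with probability at most $Ce^{-cu}$, where $C,c$ are absolute. So, outside an event of probability at most $C'e^{\ell^2-c'\ell^3}$, we have for all $\lambda\in\Lambda$

$$R_\lambda-R_\mu\le U_\lambda-U_\mu+(R_\lambda+R_\mu)/\ell,\qquad\|\hat f_\lambda-f\|^2\le(1+1/\ell)R_\lambda.$$

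For $\lambda=\lambda^*$ and $\ell\ge5$, this gives $\|f^*-f\|^2\le(1+4/\ell)R_\mu$. On the exceptional event, bound the loss by the sum of all the losses. Since $R_\lambda\le1+\|f\|^2$, the Cauchy–Schwarz inequality gives the remainder term. □

We now fix one family. Put $w_k(s,t)^2=a_k^{2s}+b_k^{-2t}$ and consider

$$\lambda_k=\begin{cases}1&\text{if } w_k(s,t)\le\sqrt\tau,\\ (1-w_k(s,t)/\tau)_+&\text{otherwise,}\end{cases} \tag{15}$$

where $s$, $t$ and $\log\tau$ are multiples of $\varepsilon$ in $[0,1/\varepsilon]$. Let $\Lambda$ consist of the admissible filters among these and of the zero filter. Lemma 6 applies to it for small $\varepsilon$.

**Theorem 3.** *In the setting of this section, let $q(f)\simeq\sum w_k^2\theta_k^2$, where $w_k=w_k(s,t)$ for some $s,t\ge0$. Suppose that, for some $c_0>0$ and $0\le\rho'<\rho$,*

$$\sum_{w_k\le\tau}\sigma_k^2\sim c_0\tau^\rho\quad(\tau\to\infty),\qquad\sigma_k^2=O(w_k^{\rho'}). \tag{16}$$

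*Then for every $Q>0$, as $\varepsilon\to0$ in model (1),*

$$\inf_{\hat f}\sup_{q(f)\le Q}\mathbf E\|\hat f-f\|^2\sim\sup_{q(f)\le Q}\mathbf E\|f^*-f\|^2\sim r_\varepsilon,$$

*where*

$$r_\varepsilon=\Big(\frac{c_0\varepsilon^2}{\rho+1}\Big)^{2/(\rho+2)}\Big(\frac{Q(\rho+2)}{\rho}\Big)^{\rho/(\rho+2)}.$$

*The estimator $f^*$ does not depend on $q$, $s$, $t$ or $Q$.*

**Proof.** The sequences $a_k$ and $\sigma_k$ are bounded away from 0, and (16) implies $w_k\to\infty$. Define $\tau$ by $\varepsilon^2c_0\rho\,\tau^{\rho+2}=Q(\rho+1)(\rho+2)$. Then $r_\varepsilon=\varepsilon^2c_0\tau^\rho/(\rho+1)$, which is of order $\tau^{-2}$. By (16),

$$\varepsilon^2\sum\sigma_k^2w_k(\tau-w_k)_+\to Q,$$

$$\varepsilon^2\sum\sigma_k^2\Big(1-\frac{w_k}\tau\Big)_+\sim\frac Q{\tau^2}+\varepsilon^2\sum\sigma_k^2\Big(1-\frac{w_k}\tau\Big)_+^2\sim r_\varepsilon. \tag{17}$$

*Upper bound.* Round $s$, $t$ and $\log\tau$ down to the grid. Let $w_k'$ be the resulting weights and $\lambda$ the filter (15). We have $|\log(w_k'/w_k)|\le C\varepsilon(1+|\log w_k|)$. Thus $w_k'/w_k\to1$ uniformly over the $k$ with $\min(w_k,w_k')\le2\tau$.

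It follows that $v_\lambda\sim\varepsilon^2\sum\sigma_k^2(1-w_k/\tau)_+^2$ and $h_\lambda/v_\lambda=O(\tau^{(\rho'-\rho)/2})$. So $\lambda$ is admissible for small $\varepsilon$. Also $1-\lambda_k\le(1+o(1))w_k/\tau$ uniformly in $k$, and the first index with $\lambda_k\ne1$ tends to infinity. By (2), the squared bias is at most $(1+o(1))Q/\tau^2$ on the class. The class is bounded in $H$ and $\varepsilon^2=o(r_\varepsilon)$. Lemma 6 and (17) give the upper bound.

*Lower bound.* By Lemma 1 it suffices to consider the data $y^+$. Fix $0<\eta<1$ and keep only the indices with $\eta\tau\le w_k\le\tau$. On them, $\delta_k\to0$ and $b_k^+/b_k\to1$ uniformly. Let $\Theta$ be the ellipsoid $\sum e^{\delta_k}w_k^2\theta_k^2\le Q$ in these coordinates. It is contained in the class.

Take independent centred normal $\theta_k$ with variances $(1-\eta)\varepsilon^2\sigma_k^2(\tau/w_k-1)$. The sum defining $\Theta$ has mean at most $(1-\eta+o(1))Q$, and each of its terms has mean $O(\tau^{\rho'-\rho})$. Its variance therefore tends to 0, and $\mathbf P(\theta\notin\Theta)\to0$. The Bayes risk is at least

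$$(1-\eta-o(1))\,\varepsilon^2\sum_{\eta\tau\le w_k\le\tau}\sigma_k^2(1-w_k/\tau).$$

We may restrict attention to estimators with values in $\Theta$. Their loss has second moment $O(\tau^{-4})$ under the prior, so the event $\theta\notin\Theta$ contributes $o(r_\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$, and use (17). □

## 6. Examples

**Example 1.** *Convolution on $\mathbb R^d$.* Let $H=L^2(\mathbb R^d)$ and $Af=r*f$, with $r\in L^1$ real. Suppose that $\tilde r(\omega)=\int e^{i\omega\cdot x}r(x)\,dx$ does not vanish, and that $\varphi=\log|\tilde r|$ is smooth with bounded derivatives of every positive order. Let $L$ be multiplication by $(1+|x|^2)^{1/2}$.

Since $\tilde r$ tends to 0 at infinity, (A1) holds. In the Fourier domain, $L^2=1-\Delta$ and $B^{it}$ is multiplication by $e^{it\varphi}$. This multiplication preserves Sobolev spaces, so (A2) holds. Moreover

$$[L^2,B^{it}]=e^{it\varphi}\big(t^2|\nabla\varphi|^2-it\Delta\varphi-2it\nabla\varphi\cdot\nabla\big).$$

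If $\nabla\varphi\to0$ at infinity, then also $\Delta\varphi\to0$, because the third derivatives are bounded. Then $[L^2,B^{it}]L^{-2}$ is compact. Conversely, assume this compactness for $t=1$, and apply the bracket to the translates $F(\cdot-\omega)$ of a real bump function. Taking real parts gives $\||\nabla\varphi|^2F(\cdot-\omega)\|\to0$ as $|\omega|\to\infty$. By uniform continuity, $\nabla\varphi\to0$.

By Lemma 4(b) and Theorem 1, for these kernels and this $L$, *a basis satisfying (13) exists if and only if $\nabla\log|\tilde r(\omega)|\to0$ as $|\omega|\to\infty$.*

This holds for the Laplace and gamma kernels. It fails for the logistic kernel, to which Theorem 2 still applies.

Suppose now in addition that $|\tilde r(\omega)|\sim|\omega|^{-\beta}$ with $\beta>0$. Then $\nabla\varphi\to0$, since $\varphi+\beta\log|\omega|$ tends to 0 and has bounded second derivatives near infinity. For $\alpha,\gamma>0$, consider the classes defined by

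$$q(f)=\|(-\Delta)^{\alpha/2}f\|^2+\||x|^\gamma f\|^2 .$$

We verify the assumptions of Theorem 3. Put $\nu_k=b_k^{-1/\beta}$. By (13), for all $s,\delta>0$ there is $C$ such that

$$\Big|\|(-\Delta)^{s/2}f\|^2-\sum\nu_k^{2s}\theta_k^2\Big|\le\delta\sum\nu_k^{2s}\theta_k^2+C\|f\|^2. \tag{18}$$

The same holds with $\||x|^sf\|^2$ and $a_k$.

Let $n$ be a positive integer. By a dilation, the operator $u^{-2n}(-\Delta)^n+v^{-2n}|x|^{2n}$ is unitarily equivalent to $(uv)^{-n}((-\Delta)^n+|x|^{2n})$. Weyl's law holds for $(-\Delta)^n+|x|^{2n}$ (Shubin, 2001, Section 30). It states that the number of eigenvalues below a large level is asymptotic to $(2\pi)^{-d}$ times the volume of the corresponding sublevel set of the symbol. Together with (18) and the min-max principle, it gives, as $u,v\to\infty$,

$$\#\{k:(\nu_k/u)^{2n}+(a_k/v)^{2n}\le1\}\sim(2\pi)^{-d}\,\mathrm{vol}\{(|\omega|/u)^{2n}+(|x|/v)^{2n}\le1\}.$$

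The set $\{\nu_k\le u,\ a_k\le v\}$ lies between the sublevel sets at levels 1 and 2. Letting $n\to\infty$, we get

$$\#\{k:\nu_k\le u,\ a_k\le v\}\sim(2\pi)^{-d}\,\mathrm{vol}\{|\omega|\le u,\ |x|\le v\}. \tag{19}$$

Let $w_k^2=\nu_k^{2\alpha}+a_k^{2\gamma}=w_k(\gamma,\alpha/\beta)^2$ and $D=\mathrm{diag}(w_k)$. By (19), $D^{-1}$ is compact. By (18), $q(f)=\langle MDf,Df\rangle$ with $\pm(M-I)\le\delta+C_\delta D^{-2}$ for every $\delta>0$. So $M-I$ is compact. Also $M$ is injective, because $q(f)>0$ for $f\ne0$. Lemma 2 gives $q(f)\simeq\sum w_k^2\theta_k^2$.

By (19), the normalized counting measures of the points $(\nu_k\tau^{-1/\alpha},a_k\tau^{-1/\gamma})$ converge vaguely on $[0,\infty)^2$. Since $\sigma_k^2=\nu_k^{2\beta}$, condition (16) holds with $\rho'=2\beta/\alpha$ and

$$\rho=\frac{2\beta+d}\alpha+\frac d\gamma,\qquad c_0=(2\pi)^{-d}\int_{|\omega|^{2\alpha}+|x|^{2\gamma}\le1}|\omega|^{2\beta}\,dx\,d\omega .$$

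Thus the single estimator $f^*$ attains the exact minimax constant for all $\alpha,\gamma,Q>0$. The rate is

$$\varepsilon^{4\alpha/(2\alpha+2\beta+d+d\alpha/\gamma)}.$$

The exponent of circular convolution is recovered only in the limit $\gamma\to\infty$. For direct observations and a known class, exact constants of this phase space type were obtained by Allard and Bölcskei (2026).

**Example 2.** *Elliptic operators.* Let $H$ be the real $L^2$ space of a closed Riemannian manifold of dimension $d$, and let $L=(1-\Delta)^{1/2}$. Suppose that $A$ is injective and that $A^*A$ is a classical elliptic pseudodifferential operator of order $-2\beta<0$, with principal symbol $\sigma(x,\omega)^{-2}$. This covers elliptic blurs that vary with position and direction, whose SVD is in general unknown.

By Seeley (1967), $B^\zeta$ is a classical pseudodifferential operator of order $-\beta\zeta$, with principal symbol $\sigma^{-\zeta}$. Hence (A1) and (A2) hold. The operator $[L^2,B^{it}]L^{-2}$ has real order $-1$ and is compact, so Theorem 1 applies.

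Put $\nu_k=b_k^{-1/\beta}$. Since $\|B^{-1/\beta}f\|\le C\|Lf\|$, we have $\nu_k=O(a_k)$. For fixed $u,v>0$, apply Weyl's law to the positive elliptic operator $u^{-2n}B^{-2n/\beta}+v^{-2n}L^{2n}$. The argument that gave (19) now gives, as $\tau\to\infty$,

$$\#\{k:\nu_k\le u\tau,\ a_k\le v\tau\}\sim(2\pi)^{-d}\tau^d\,\mathrm{vol}\{(x,\omega):\sigma^{1/\beta}\le u,\ |\omega|\le v\}.$$

For the Sobolev balls, $q(f)=\|L^\alpha f\|^2$ and $w_k=w_k(\alpha,0)\sim a_k$. Condition (16) holds with $\rho'=2\beta/\alpha$ and

$$\rho=\frac{2\beta+d}\alpha,\qquad c_0=(2\pi)^{-d}\int_{|\omega|\le1}\sigma(x,\omega)^2\,dx\,d\omega .$$

So $f^*$ attains the exact minimax constant on every Sobolev ball, at the rate $\varepsilon^{4\alpha/(2\alpha+2\beta+d)}$. This constant depends on $A$ only through $\beta$ and the integral $c_0$.

**Example 3.** *Assumption (A2) cannot be dropped.* Let $H$ be the orthogonal sum of planes indexed by $n\ge2$. On the $n$th plane let

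$$L=\mathrm{diag}(n,n^3),\qquad A=O_n\,\mathrm{diag}(n^{-2},1)\,O_n^{-1},$$

where $O_n$ is the rotation by the angle $1/n$. Then (A1) holds. So does (i), because the commutators have norm $O(1/n)$ on the $n$th plane.

Suppose that a Riesz basis diagonalizes $\|Af\|^2$ and $\|Lf\|^2$ up to constants. Let $p$ be the first coordinate vector of the $n$th plane, and put $p'=O_np$ and $h=p-p'$. Then $\|Lp\|=n$, $\|Ap'\|=n^{-2}$ and $\|h\|\le1/n$.

Split the expansion of $h$ in the Riesz basis as $h_1+h_2$, where $h_1$ keeps the indices at which the coefficient of $p$ is at least as large in modulus as that of $p'$. Then

$$\|Lh_1\|\le Cn,\qquad\|Ah_2\|\le Cn^{-2},\qquad\|h_2\|\le C/n.$$

These bounds make the second coordinates of $h_1$ and $h_2$ in the $n$th plane $O(n^{-2})$. The second coordinate of $h$ is $-\sin(1/n)$, which is a contradiction for large $n$. Thus Theorems 1 and 2 both fail without (A2).

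## References

Allard, T., Bölcskei, H., 2026. Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

Bols, A., 2026. Localization dichotomy for Hall insulators on the lattice. arXiv:2610.08278.

Bost, J.-B., 1990. Principe d'Oka, K-théorie et systèmes dynamiques non commutatifs. Invent. Math. 101, 261–333.

Brown, L.G., Douglas, R.G., Fillmore, P.A., 1973. Unitary equivalence modulo the compact operators and extensions of C\*-algebras. Lecture Notes in Math. 345, Springer, Berlin, 58–128.

Cavalier, L., 2006. Inverse problems with non-compact operators. J. Statist. Plann. Inference 136, 390–400.

Cavalier, L., Tsybakov, A.B., 2002. Sharp adaptation for inverse problems with random noise. Probab. Theory Related Fields 123, 323–354.

Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B., 2002. Oracle inequalities for inverse problems. Ann. Statist. 30, 843–874.

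Donoho, D.L., 1995. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. Appl. Comput. Harmon. Anal. 2, 101–126.

Ebner, A., Frikel, J., Lorenz, D., Schwab, J., Haltmeier, M., 2023. Regularization of inverse problems by filtered diagonal frame decomposition. Appl. Comput. Harmon. Anal. 62, 66–83.

Friis, P., Rørdam, M., 2001. Approximation with normal operators with finite spectrum, and an elementary proof of a Brown–Douglas–Fillmore theorem. Pacific J. Math. 199, 347–366.

Gomez Aparicio, M.P., Julg, P., Valette, A., 2019. The Baum–Connes conjecture: an extended survey. arXiv:1905.10081.

Hansen, O.H., Torgersen, E.N., 1974. Comparison of linear normal experiments. Ann. Statist. 2, 367–373.

Hastings, M.B., Loring, T.A., 2010. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. J. Math. Phys. 51, 015214.

Kachkovskiy, I., Safarov, Y., 2016. Distance to normal elements in C\*-algebras of real rank zero. J. Amer. Math. Soc. 29, 61–80.

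Lin, H., 1997. Almost commuting selfadjoint matrices and applications. Fields Inst. Commun. 13, 193–233.

Loring, T.A., Sørensen, A.P.W., 2016. Almost commuting self-adjoint matrices: the real and self-dual cases. Rev. Math. Phys. 28, 1650017. arXiv:1012.3494.

Mair, B., Ruymgaart, F.H., 1996. Statistical inverse estimation in Hilbert scales. SIAM J. Appl. Math. 56, 1424–1444.

Mathé, P., 2019. Bayesian inverse problems with non-commuting operators. Math. Comp. 88, 2897–2912.

Natterer, F., 1984. Error bounds for Tikhonov regularization in Hilbert scales. Applicable Anal. 18, 29–37.

Pinsker, M.S., 1980. Optimal filtering of square integrable signals in Gaussian white noise. Problems Inform. Transmission 16, 120–133.

Seeley, R.T., 1967. Complex powers of an elliptic operator. Proc. Sympos. Pure Math. 10, 288–307.

Shubin, M.A., 2001. Pseudodifferential Operators and Spectral Theory, second ed. Springer, Berlin.

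Spokoiny, V., 2019. Bayesian inference for nonlinear inverse problems. arXiv:1912.12694.
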